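# A SHORT PROOF OF CORRECTED OPTIMALITY CONDITIONS FOR CONVEX SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A 1975 report of Ben-Tal, Kerzner and Zlobec characterizes optimality in differentiable convex semi-infinite programming by the inconsistency of a gradient system. A one-variable example shows that the sufficiency half of that theorem is false as stated. We give a short proof of necessity in full generality, and of sufficiency under a uniform mean value property. This property is verified for finite index sets and for constraints that are strictly convex, polynomial of bounded degree, or jointly analytic. We also show that changing one term of the system yields a characterization valid under the report's original assumptions alone.

## 1. INTRODUCTION

In a convex semi-infinite program, a convex function of finitely many variables is minimized subject to infinitely many convex inequalities. The Kuhn-Tucker conditions may fail at an optimum of such a program, so one looks for optimality tests that need no constraint qualification. Theorem 1 of the report [4] proposes such a test.

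This paper aims at a simple proof of that theorem. **The theorem cannot be proved at its stated strength, because it is false:** in Example 1 below, a nonoptimal point passes the test. We therefore prove two corrected forms. Theorem 1 keeps the system of [4] and adds a uniformity hypothesis to the sufficiency half. Theorem 2 keeps the hypotheses of [4] and changes one term of the system.

The simplification comes from writing the conditions for binding and non-binding indices as a single inequality. The case distinctions and the three mean value arguments of [4] then disappear, and each implication takes a line or two.

The finite case was treated in [3]. Other approaches without a constraint qualification appear in [6] and [8]. The closest work is the journal version [5] of the report. As I recall it, that version adds the "uniform mean value property" used below, notes it for linear and for strictly convex constraints, and shows that it can fail. I have not been able to consult its text, so I claim no priority for this correction and compare proofs only with [4]. No result of [4] or [5] is used.

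Section 2 contains both theorems and the counterexample. Section 3, on which their proofs do not depend, gives classes of programs for which the statement of [4] holds unchanged.

## 2. CHARACTERIZATION THEOREMS

We study the program

$$
\text{(P)}\qquad \min_{x\in\mathbb R^n} f^0(x)\quad\text{s.t.}\quad f^k(x,t)\le 0\ \text{ for all } t\in T_k,\ k\in P=\{1,\dots,p\}.
$$

As in [4], each $T_k\subset\mathbb R^\ell$ is compact (and, without loss, nonempty). The functions $f^0$ and $f^k(\cdot,t)$ are convex and differentiable, and each $f^k(x,\cdot)$ is continuous. Gradients are taken in $x$. For a feasible point $x^*$, put

$$
T_k^*=\{t\in T_k: f^k(x^*,t)=0\},\qquad P^*=\{k\in P: T_k^*\neq\emptyset\}.
$$

Theorem 1 of [4] asserts that $x^*$ is optimal if, and only if, for every $\alpha^*>0$ the following system in $d$ is inconsistent:

$$
\begin{aligned}
&\text{(A)}&& d^\top\nabla f^0(x^*)<0,\\
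&\text{(B)}&& d^\top\nabla f^k(x^*+\alpha^*d,t)\le 0 &&\text{for all } t\in T_k^*,\ k\in P^*,\\
&\text{(C)}&& \frac{d^\top\nabla f^k(x^*+\alpha^*d,t)}{f^k(x^*,t)}\ge-\frac1{\alpha^*} &&\text{for all } t\in T_k\setminus T_k^*,\ k\in P^*.
\end{aligned}
$$

(My copy of [4] has evident misprints in the definition of $P^*$ and in the sign in (C). The reading above is the one used in its Corollary 1 and its examples. The counterexample does not depend on the sign.)

Since $f^k(x^*,t)$ is zero in (B) and negative in (C), the two conditions together say exactly that

$$
f^k(x^*,t)+\alpha^*d^\top\nabla f^k(x^*+\alpha^*d,t)\le0\quad\text{for all } t\in T_k,\ k\in P^*. \tag{1}
$$

We use two facts about a differentiable convex function $g$. One is the gradient inequality $g(y)\ge g(x)+(y-x)^\top\nabla g(x)$. The other is that $d^\top\nabla g(x+\alpha d)$ is nondecreasing in $\alpha$.

**Definition 1** (cf. [5]). A constraint function $f:\mathbb R^n\times T\to\mathbb R$ has the *uniform mean value property* at $x^*$ if for every $d$ there is $\alpha\in(0,1]$ such that

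$$
\text{(MV)}\qquad d^\top\nabla f(x^*+\alpha d,t)\le f(x^*+d,t)-f(x^*,t)\quad\text{for all } t\in T.
$$

By monotonicity, (MV) persists when $\alpha$ is decreased.

The following lemma is the standard feasible direction argument.

**Lemma 1.** *A feasible point $x^*$ is nonoptimal if, and only if, some $d$ satisfies* (A) *and*

$$
f^k(x^*+d,t)\le0\quad\text{for all } t\in T_k,\ k\in P^*. \tag{2}
$$

*Proof.* If $y$ is feasible and $f^0(y)<f^0(x^*)$, then $d=y-x^*$ satisfies (2), and it satisfies (A) by the gradient inequality.

Conversely, let $d$ satisfy (A) and (2). For $0<s\le1$, convexity gives

$$
f^k(x^*+sd,t)\le(1-s)\max_{T_k}f^k(x^*,\cdot)+s\max_{T_k}f^k(x^*+d,\cdot).
$$

For $k\in P^*$ the right side is nonpositive. For $k\notin P^*$ the first maximum is negative, so the right side is negative for small $s$. Thus, for small $s$, the point $x^*+sd$ is feasible and, by (A), better than $x^*$. ∎

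**THEOREM 1.** *Let $x^*$ be feasible for* (P).

(a) *If $x^*$ is optimal, then the system* (A), (B), (C) *is inconsistent for every $\alpha^*>0$.*

(b) *The converse holds if each $f^k$, $k\in P^*$, has the uniform mean value property at $x^*$.*

*Proof.* (a) Suppose that $d$ satisfies (A) and (1). By the gradient inequality at $x^*+\alpha^*d$,

$$
f^k(x^*+\alpha^*d,t)\le f^k(x^*,t)+\alpha^*d^\top\nabla f^k(x^*+\alpha^*d,t)\le0 .
$$

Lemma 1, applied to $\alpha^*d$, shows that $x^*$ is nonoptimal.

(b) Suppose that $x^*$ is nonoptimal, and take $d$ from Lemma 1. As $P^*$ is finite, one $\alpha^*\in(0,1]$ serves in (MV) for all $k\in P^*$. Then

$$
f^k(x^*,t)+\alpha^*d^\top\nabla f^k(x^*+\alpha^*d,t)\le(1-\alpha^*)f^k(x^*,t)+\alpha^*f^k(x^*+d,t)\le0 ,
$$

so $d$ satisfies (A) and (1). ∎

The hypothesis in (b) cannot simply be dropped.

**Example 1.** Take $n=p=1$ and minimize $f^0(x)=-x$ subject to

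$$
f(x,t)=\big(\max\{t-x,0\}\big)^2+t^2(x-1)\le0\quad\text{for all } t\in T=[0,1].
$$

The function $f$ is convex in $x$ and continuously differentiable in $(x,t)$, so all assumptions of [4] hold. Since $f(0,t)=f(1,t)=0$ for every $t\in T$, both $0$ and $1$ are feasible, and $x^*=0$ is **not** optimal.

Here $T^*=T$, so (C) is void, and (A) says $d>0$. Given $\alpha^*>0$ and $d>0$, take $t=\min\{\alpha^*d,1\}$. Then

$$
d\,\nabla f(\alpha^*d,t)=d\,t^2>0,
$$

which violates (B). Hence the system is inconsistent for every $\alpha^*>0$, and Theorem 1 of [4] wrongly declares $x^*$ optimal.

**Remark 1.** The gap in [4] lies at its formulas (5) and (9). The mean value points chosen there depend on $t$, but their minimum is taken over $k$ only. Their infimum over $t$ can be zero.

Assuming finitely many binding indices does not close the gap. Replace $f$ by $f-t^3$ in Example 1. Then $T^*=\{0\}$ and $x=1$ is still feasible. For $0<t<\min\{\alpha^*d,1\}$, the left side of (1) equals $t^2(\alpha^*d-t)>0$, so the system is again inconsistent.

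The extra hypothesis becomes unnecessary if the first term of (1) is evaluated at the same point as the gradient. The parameter $\alpha^*$ can then be absorbed into $d$.

**THEOREM 2.** *A feasible point $x^*$ of* (P) *is optimal if, and only if, no $d$ satisfies* (A) *and*

$$
\text{(D)}\qquad f^k(x^*+d,t)+d^\top\nabla f^k(x^*+d,t)\le0\quad\text{for all } t\in T_k,\ k\in P^*.
$$

*Proof.* The gradient inequality at $x^*+d$, applied toward $x^*$ and toward $x^*+2d$, gives

$$
2f^k(x^*+d,t)-f^k(x^*,t)\ \le\ f^k(x^*+d,t)+d^\top\nabla f^k(x^*+d,t)\ \le\ f^k(x^*+2d,t).
$$

Since $f^k(x^*,t)\le0$, the first inequality shows that (D) implies (2). The second shows that if $d$ satisfies (2), then $d/2$ satisfies (D). Condition (A) is unaffected by positive scaling, so Lemma 1 applies. ∎

**Remark 2.** For constraints affine in $x$, condition (D) is (1) with $\alpha^*=2$. After rescaling $d$, Theorem 2 therefore gives Corollary 3 of [4], on which the application to Chebyshev approximation in [4] rests.

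## 3. PROGRAMS WITH THE UNIFORM MEAN VALUE PROPERTY

We now verify the hypothesis of Theorem 1(b) for four classes of constraints. Only the analytic case needs outside results, namely two classical ones:

- The ring $\mathcal O$ of convergent real power series in finitely many variables is a Noetherian local ring [9].
- If $\mathfrak m$ is its maximal ideal, then $\bigcap_m(I+\mathfrak m^m)=I$ for every ideal $I$ (Krull's intersection theorem [1, Chapter 10]).

The idea of using the ideal generated by the Taylor coefficients of a family is Bautin's; see [2].

**THEOREM 3.** *Let $f:\mathbb R^n\times T\to\mathbb R$ be a constraint function as in* (P). *Then $f$ has the uniform mean value property at $x^*$ in each of the following cases:*

(i) *$T$ is finite;*

(ii) *$f(\cdot,t)$ is strictly convex for every $t\in T$;*

(iii) *the functions $f(\cdot,t)$, $t\in T$, are polynomials of bounded degree;*

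(iv) *near $\{x^*\}\times T$, the function $f$ is the restriction of a real analytic function of $(x,t)$ defined on an open neighbourhood of that set.*

*Proof.* Fix $d\ne0$, the case $d=0$ being trivial, and put $\varphi(s,t)=f(x^*+sd,t)$. By compactness and monotonicity, it suffices to find, for each $t_0\in T$, an $\alpha\in(0,1]$ such that

$$
\varphi_s(\alpha,t)\le\varphi(1,t)-\varphi(0,t)\quad\text{for all } t\in T \text{ near } t_0. \tag{3}
$$

*Case* (i). The point $t_0$ is isolated, and the mean value theorem gives (3).

*Case* (ii). As $\alpha\downarrow0$, the quotient $[\varphi(2\alpha,t_0)-\varphi(\alpha,t_0)]/\alpha$ tends to $\varphi_s(0,t_0)$, which is less than $\varphi(1,t_0)-\varphi(0,t_0)$. So, for some small $\alpha$,

$$
\frac{\varphi(2\alpha,t)-\varphi(\alpha,t)}{\alpha}<\varphi(1,t)-\varphi(0,t)
$$

holds at $t_0$, and by continuity it holds near $t_0$. The left side is at least $\varphi_s(\alpha,t)$.

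*Cases* (iii) *and* (iv). Put $\psi(s,t)=\varphi(s,t)-\varphi(0,t)-s\varphi_s(0,t)$. For $t\in T$, convexity makes $\psi$ nonnegative and nondecreasing in $s\ge0$. Inequality (3) becomes $\psi_s(\alpha,t)\le\psi(1,t)$.

We claim that there are $N\ge2$, $C>0$ and $\delta\in(0,1]$ such that, for $0\le s\le\delta$ and $t\in T$ near $t_0$,

$$
\psi(s,t)=\sum_{j=2}^N a_j(t)s^j+s^{N+1}R(s,t),\qquad |R|,\ |R_s|\le C\,a(t), \tag{4}
$$

where $a(t)=\max_{2\le j\le N}|a_j(t)|$.

In case (iii), take $R=0$. In case (iv), expand $\psi=\sum_{j\ge2}a_j(t)s^j$ in the ring $\mathcal O$ of convergent series in $(s,t-t_0)$. The ideal $I$ generated by all the $a_j$ is generated by $a_2,\dots,a_N$ for some $N\ge 2$. The series $R=\sum_{j>N}a_js^{j-N-1}$ lies in $I+s^m\mathcal O$ for every $m$, hence in $I$. Thus $R=\sum_{j=2}^Na_j(t)b_j(s,t)$ with $b_j\in\mathcal O$. The $b_j$ and their derivatives in $s$ are bounded near $(0,t_0)$, which proves (4).

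Differentiating (4) gives a constant $C_1$ with

$$
\psi_s(\alpha,t)\le C_1\alpha\,a(t)\quad\text{for } 0<\alpha\le\delta .
$$

By equivalence of norms, there is $c>0$ such that $\max_{0\le u\le1}\big|\sum_{j=2}^Nc_ju^j\big|\ge c\max_j|c_j|$ for all real $c_2,\dots,c_N$. Fix $r\in(0,\delta]$ with $Cr<c$, and take $c_j=a_j(t)r^j$. Then (4) gives

$$
\psi(1,t)\ge\max_{0\le s\le r}|\psi(s,t)|\ge(c-Cr)\,r^Na(t).
$$

Any $\alpha\in(0,\delta]$ with $C_1\alpha\le(c-Cr)r^N$ therefore satisfies (3). ∎

Theorems 1 and 3 combine as follows.

**Corollary 1.** *Let $x^*$ be feasible for* (P), *and let each $f^k$, $k\in P^*$, be of one of the types* (i)–(iv). *Then $x^*$ is optimal if, and only if, the system* (A), (B), (C) *is inconsistent for every $\alpha^*>0$.*

Joint analyticity in (iv) cannot be weakened to joint smoothness, even with analyticity in $x$.

**Example 2.** Minimize $-x$ subject to $f(x,t)\le0$ for all $t\in T=[0,1]$, where $f(x,0)=0$ and

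$$
f(x,t)=e^{-1/t^2}\Big(e^{-x/t}-1+\frac x2\Big)\quad\text{for } t>0 .
$$

This function is $C^\infty$ on $\mathbb R\times[0,1]$, and it is convex and entire in $x$. We have $f(0,t)=0$, and $f(1,t)\le0$ because $e^{-1}<\frac12$. So $x^*=0$ is feasible and nonoptimal, with $T^*=T$. For every $h>0$, however,

$$
\nabla f(h,t)=e^{-1/t^2}\Big(\frac12-\frac{e^{-h/t}}{t}\Big)>0\quad\text{for all small } t>0 .
$$

Hence (A), (B) is inconsistent for every $\alpha^*>0$.

**Remark 3.** The exact range of validity of the statement in [4] can be described in the manner of Gould and Tolle [7]. Let $F$ be the feasible set. Let $K$ be the closed convex cone generated by the vectors $d$ that satisfy (1) for some $\alpha^*>0$. The statement holds at $x^*$ for every differentiable convex objective if, and only if, $F-x^*\subset K$.

Indeed, inconsistency for all $\alpha^*$ means that $d^\top\nabla f^0(x^*)\ge0$ on $K$. If $F-x^*\subset K$, this implies optimality by the gradient inequality. Otherwise, separation gives a linear objective that is nonnegative on $K$ and negative at a point of $F-x^*$, and the statement fails for that objective.
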